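# An $O(\varepsilon^{-2})$ bound for a line search primal–dual interior point method for nonlinear semidefinite programming under a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita, Yabe and Harada proved that their line search primal–dual interior point method for nonlinear semidefinite programming converges globally for each fixed barrier parameter $\mu$, but gave no rate. We prove an iteration bound whose constant is independent of $\mu$. We assume Lipschitz first derivatives, bounded data along the iterates, a uniform Mangasarian–Fromovitz condition for the matrix constraint, and an adequate penalty parameter. The Hessian approximations must grow at most linearly with the dual matrix and make the condensed Newton matrix uniformly positive definite. With a common step size for all variables, the inner iteration then reaches residual $\varepsilon'$ in $O(1/\mu+1/\varepsilon'^2)$ steps, for every scaling in the commutative class. With suitable parameters, the whole method finds an unscaled $\varepsilon$-KKT point in $O(p+\varepsilon^{-2})$ steps, where $p$ is the order of the matrix constraint. The exponent of $\varepsilon$ is optimal under this smoothness. The dual iterates are essential: on a convex problem in two variables, with the identity as Hessian approximation, the corresponding primal barrier method needs $\exp(\Omega(1/\mu))$ steps.

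**Keywords** Nonlinear semidefinite programming · Primal–dual interior point method · Line search · Global convergence · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51 · 90C60

## 1 Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad \text{subject to } g(x)=0,\quad X(x)\succeq0. \tag{1}$$

Here $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are continuously differentiable, and $\mathbf S^p$ is the space of real symmetric matrices of order $p$. No convexity is assumed.

Yamashita, Yabe and Harada [18] introduced a primal–dual interior point method for (1). It combines scaled Newton directions with Armijo's rule for a primal–dual merit function, related to that of Forsgren and Gill [7]. Their main result [18, Theorem 6] says that, for a fixed barrier parameter $\mu$, the inner iterates accumulate only at barrier KKT points. Its hypotheses include bounded Hessian approximations, bounded scaling matrices with bounded inverses, two rank conditions, and a penalty parameter that exceeds all multiplier estimates. Global convergence was later proved with a differentiable merit function [13] and with trust regions [19], again without iteration bounds. The proof in [18] uses compactness of a level set of the merit function. As Hinder and Ye [11] explain, such arguments lead to constants that are exponential in $1/\mu$.

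Iteration bounds are known for other interior point methods. For nonlinear SDP without equality constraints, Arahata, Okuno and Takeda [1] bounded the number of scaled gradient and negative curvature steps at fixed $\mu$. They obtain second-order points, but their stationarity residual is divided by the size of the multipliers. For linear conic constraints, Dvurechensky and Staudigl [5] obtained the rates of unconstrained optimization. He, Huang and Lu [10] added nonlinear equalities and obtained $\widetilde O(\varepsilon^{-7/2})$ iterations for second-order points under a constraint qualification.

More is known for scalar nonlinear inequalities. Hinder and Ye [11] find approximate Fritz John points in $O(\mu^{-7/4})$ trust region steps when the Hessians are Lipschitz. Hamad and Hinder [9] analyze a line search method for convex problems, and Pei et al. [15] study a second-order method under a uniform rank condition. With only Lipschitz gradients, which is our setting, Jiang et al. [12] recently obtained $O(\varepsilon^{-2})$ for a barrier method. They assume linear independence of the active gradients and use a nonlinear change of coordinates. The order $\varepsilon^{-2}$ is also attained by methods that solve a constrained convex subproblem at every step [2,4].

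In this paper we show that the method of [18] itself attains the order $\varepsilon^{-2}$. We use the common step size described at the end of [18, Sect. 5], and we work under assumptions (B1)–(B5) of Sect. 5, which are those summarized in the abstract. The results are as follows.

- The inner iteration stops within $O(1/\mu+1/\varepsilon'^2)$ steps (Theorem 1). No bound on the scaling matrices, nondegeneracy or strict complementarity is needed. Boundedness of the dual matrices is proved rather than assumed. Theorem 6 of [18] follows as a special case (Corollary 1).
- With suitable parameters, the whole method finds an unscaled $\varepsilon$-KKT point in $O(p+\varepsilon^{-2})$ steps (Theorem 2). The constant depends on the dimensions only through the constants in the assumptions and the starting point.
- A safeguard, which is never used under the hypotheses of [18], replaces the hypotheses on the iterates by compactness and regularity of the set $\{x:X(x)\succeq0\}$ (Corollary 2).
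- If the dual matrix is reset to $\mu X(x)^{-1}$ after each step, the number of steps can be exponential in $1/\mu$, already with the identity as Hessian approximation (Theorem 3).

To our knowledge, these are the first bounds polynomial in $1/\varepsilon$ for a primal–dual Newton line search interior point method for (1). In general our constant is exponential in the constants of the assumptions. It is polynomial in them if the Hessian approximation is regularized in proportion to the trace of the dual matrix.

Sect. 2 gives the optimality and regularity conditions. Sects. 3 and 4 describe the outer and inner iterations. Sect. 5 proves the upper bounds, Sect. 6 proves the lower bound for the primal method, and Sect. 7 concludes.

## 2 Optimality conditions

We write $\langle X,Z\rangle=\mathrm{tr}(XZ)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. Let $A_0(x)$ be the Jacobian of $g$, let $A_i(x)=\partial X/\partial x_i$, and put $\mathcal A(x)d=\sum_{i=1}^n d_iA_i(x)$, with adjoint $\mathcal A^*(x)$. We omit the argument $x$ when it is clear.

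For $w=(x,y,Z)$, the Lagrangian is $L(w)=f-y^Tg-\langle X,Z\rangle$, so that $\nabla_xL=\nabla f-A_0^Ty-\mathcal A^*Z$. The residual is measured by

$$\|r(w,\mu)\|^2=\|\nabla_xL(w)\|^2+\|g(x)\|^2+\|X(x)Z-\mu I\|_F^2. \tag{2}$$

A point $w$ is *interior* if $X(x)\succ0$ and $Z\succ0$. An interior point is a *barrier KKT (BKKT) point* if $\|r(w,\mu)\|=0$, and an *$\varepsilon$-KKT point* if $\|r(w,0)\|\le\varepsilon$.

For $X(x)\succeq0$ and $Z\succeq0$, define the following sum of three nonnegative terms:

$$\chi(x,y,Z)=\|A_0^Ty+\mathcal A^*Z\|+\langle X,Z\rangle+\big(\|y\|_\infty\|g\|_1+y^Tg\big). \tag{3}$$

We call $x$ *$X$-regular* if $\chi(x,0,Z)>0$ for every nonzero $Z\succeq0$. By separation, this means that $X+\mathcal Ad\succ0$ for some $d$. This is the Mangasarian–Fromovitz constraint qualification (MFCQ) for the matrix constraint alone. It holds automatically if $X$ is affine and is positive definite somewhere.

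We call $x$ *regular* if $\chi(x,y,Z)>0$ for every nonzero $(y,Z)$ with $Z\succeq0$. At a feasible point this is the dual form of the MFCQ for (1). If $g(x)\neq0$, it says that $x$ is $X$-regular and is not a stationary point of $\|g\|_1$ subject to $X\succeq0$.

**Lemma 1** *Let $\mathcal C\subset\{x:X(x)\succeq0\}$ be compact. If all its points are $X$-regular, there is $\kappa\ge1$ such that, on $\mathcal C$,*

$$\mathrm{tr}\,Z\le\kappa\,\chi(x,0,Z)\quad\text{for all } Z\succeq0. \tag{4}$$

*If all its points are regular, there is also $\kappa_0$ such that, on $\mathcal C$,*

$$\|y\|_\infty\le\kappa_0\,\chi(x,y,Z)\quad\text{for all } y\in\mathbf R^m,\ Z\succeq0. \tag{5}$$

*Proof* The function $\chi$ is continuous, and positively homogeneous in $(y,Z)$. Take its minimum over $x\in\mathcal C$, $Z\succeq0$ and $\|y\|_\infty+\mathrm{tr}\,Z=1$, with $y=0$ in the first case. This minimum is positive by compactness. □

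## 3 Algorithm for finding a KKT point

We use the outer iteration of [18] with warm starts and geometrically decreasing barrier parameters.

**Algorithm SDPIP**

Step 0. (Initialize) Choose an interior point $w^0$, numbers $\varepsilon,M_c,\mu_0>0$ and $\sigma\in(0,1)$. Put $\mu_j=\sigma^j\mu_0$ and start with $j=0$.

Step 1. (Inner iteration) Run Algorithm SDPLS from $w^j$ with $\mu=\mu_j$ and $\varepsilon'=M_c\mu_j$. Call its output $w^{j+1}$.

Step 2. (Test) Stop if $w^{j+1}$ is an $\varepsilon$-KKT point. Otherwise increase $j$ by one and return to Step 1. □

Step 1 gives $\|r(w^{j+1},\mu_j)\|\le M_c\mu_j$, and hence $\|r(w^{j+1},0)\|\le(M_c+\sqrt p)\mu_j$. Every barrier parameter that is used therefore satisfies

$$\mu_j\ge\sigma\mu_*,\qquad \mu_*=\min\{\mu_0,\ \varepsilon/(M_c+\sqrt p)\}. \tag{6}$$

## 4 Algorithm for finding a barrier KKT point

In this section $\mu>0$ and a penalty parameter $\rho>0$ are fixed, and $w$ is an interior point.

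### 4.1 Newton method

Let $T$ be a nonsingular matrix such that $\widetilde X=TXT^T$ and $\widetilde Z=T^{-T}ZT^{-1}$ commute. This is the commutative class of Monteiro and Zhang [14], which contains the HRVW/KSH/M and NT scalings. Put $\Delta X=\mathcal A\Delta x$, and scale $\Delta X$ and $\Delta Z$ in the same way as $X$ and $Z$. Given a symmetric matrix $G$, and with $y^+=y+\Delta y$, the Newton equations of [18] read

$$\nabla f+G\Delta x=A_0^Ty^++\mathcal A^*(Z+\Delta Z), \tag{7}$$

$$g+A_0\Delta x=0, \tag{8}$$

$$\Delta\widetilde X\widetilde Z+\widetilde Z\Delta\widetilde X+\widetilde X\Delta\widetilde Z+\Delta\widetilde Z\widetilde X=2\mu I-2\widetilde X\widetilde Z. \tag{9}$$

Multiplying $T$ on the left by an orthogonal matrix does not change the solutions. We may thus assume $\widetilde X=\mathrm{diag}(\lambda_i)$ and $\widetilde Z=\mathrm{diag}(\tau_i)$. Then (9) becomes

$$\Delta\widetilde Z_{ij}=\Big(\frac{\mu}{\lambda_i}-\tau_i\Big)I_{ij}-\frac{\tau_i+\tau_j}{\lambda_i+\lambda_j}\Delta\widetilde X_{ij}. \tag{10}$$

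Let $H\succeq0$ be the symmetric matrix with quadratic form

$$\Delta x^TH\Delta x=\sum_{i,j}\frac{\tau_i+\tau_j}{\lambda_i+\lambda_j}(\Delta\widetilde X_{ij})^2 .$$

Substituting (10) into (7) gives the condensed equation

$$(G+H)\Delta x=-\nabla f+A_0^Ty^++\mu\mathcal A^*X^{-1}. \tag{11}$$

Line search interior point methods that always impose (8) can stall [16]. We therefore call $\Delta w$ *admissible* if it satisfies (7), (9) and

$$\|y^+\|_\infty\le\rho,\qquad (y^+)^T(g+A_0\Delta x)=-\rho\|g+A_0\Delta x\|_1. \tag{12}$$

A solution of (7)–(9) with $\|y^+\|_\infty\le\rho$ is admissible. Conversely, an admissible direction with $\|y^+\|_\infty<\rho$ satisfies (8).

An admissible direction exists whenever $G+H\succ0$, because (11) and (12) are the optimality conditions for minimizing

$$(\nabla f-\mu\mathcal A^*X^{-1})^Td+\tfrac12d^T(G+H)d+\rho\|g+A_0d\|_1 .$$

This is Fletcher's S$\ell_1$QP device [6]. The subproblem has no semidefinite constraint, and its dual is a box constrained quadratic program in $m$ variables.

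Let $v_i=\lambda_i\tau_i/\mu$ be the eigenvalues of $XZ/\mu$, and define

$$\delta=\sum_{i=1}^p\frac{(1-v_i)^2}{v_i},\qquad \omega=2+\delta,\qquad h=\frac{\Delta x^TH\Delta x}{\mu},$$

$$U=X^{-1/2}\Delta XX^{-1/2},\qquad W=Z^{-1/2}\Delta ZZ^{-1/2}.$$

The following estimates hold uniformly over the commutative class.

**Lemma 2** *Let $\Delta x$ be arbitrary and let $\Delta Z$ satisfy (9). Then:*

(i) *$1/\omega\le v_i\le\omega$, $\ \mu X^{-1}\preceq\omega Z$, and $\|XZ-\mu I\|_F^2\le\omega^2\mu\delta\|X\|\|Z\|$.*

(ii) *$\|U\|_F^2\le\omega h$ and $\|W\|_F^2\le2\omega(\delta+h)$.*

(iii) *$\langle\Delta X,Z\rangle+\langle X,\Delta Z\rangle=p\mu-\langle X,Z\rangle$, $\ \mathrm{tr}\,U+\mathrm{tr}\,W=\sum_i(1/v_i-1)$, and $\langle\Delta X,\Delta Z\rangle\le\mu\delta/4$.*

*Proof* (i) We have $v_i+1/v_i=2+(1-v_i)^2/v_i\le\omega$. Since $X^{1/2}ZX^{1/2}$ has eigenvalues $\mu v_i$, it follows that $\mu X^{-1}\preceq\omega Z$. The identity $XZ-\mu I=X^{1/2}(X^{1/2}ZX^{1/2}-\mu I)X^{-1/2}$ gives

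$$\|XZ-\mu I\|_F^2\le\|X\|\|X^{-1}\|\mu^2\sum_i(1-v_i)^2\le\|X\|\,\frac{\omega\|Z\|}{\mu}\,\mu^2\omega\delta .$$

(ii) Define $\widetilde U,\widetilde W$ as $U,W$, but from the scaled matrices. They are symmetric and have the same eigenvalues as $U,W$. Put

$$\pi_{ij}=\frac{\lambda_jv_i+\lambda_iv_j}{\lambda_i+\lambda_j}.$$

The definition of $H$ and (10) yield

$$h=\sum_{i,j}\pi_{ij}\widetilde U_{ij}^2,\qquad \widetilde W_{ij}=\frac{1-v_i}{v_i}I_{ij}-\frac{\pi_{ij}}{\sqrt{v_iv_j}}\widetilde U_{ij}. \tag{13}$$

Whatever the scaling, $\pi_{ij}$ lies between $v_i$ and $v_j$. Hence $\pi_{ij}\ge1/\omega$ and $\pi_{ij}/(v_iv_j)\le\omega$. Together with $\sum_i(1-v_i)^2/v_i^2\le\omega\delta$, this proves (ii).

(iii) By (13), $\widetilde U_{ii}+\widetilde W_{ii}=1/v_i-1$. Summing with weights $\mu v_i$ and with weights $1$ gives the two identities. Finally, by the Cauchy–Schwarz inequality,

$$\frac{\langle\Delta X,\Delta Z\rangle}{\mu}=\sum_{i,j}\sqrt{v_iv_j}\,\widetilde U_{ij}\widetilde W_{ij}=\sum_i(1-v_i)\widetilde U_{ii}-h\le\sqrt{\delta h}-h\le\frac\delta4 .\qquad\square$$

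### 4.2 Primal–dual merit function

For $\nu>0$, the merit function of [18] is

$$F(x,Z)=f-\mu\log\det X+\rho\|g\|_1+\nu\big(\langle X,Z\rangle-\mu\log(\det X\det Z)\big).$$

Its predicted decrease $D$ along $\Delta w$ is defined by

$$\begin{aligned}-D={}&\nabla f^T\Delta x-\mu\,\mathrm{tr}\,U+\rho(\|g+A_0\Delta x\|_1-\|g\|_1)\\&+\nu\big(\langle\Delta X,Z\rangle+\langle X,\Delta Z\rangle-\mu\,\mathrm{tr}\,U-\mu\,\mathrm{tr}\,W\big).\end{aligned}$$

The next lemma extends the computation in [18, Lemmas 2 and 3] to admissible directions.

**Lemma 3** *If $\Delta w$ is admissible, then*

$$D=\Delta x^T(G+H)\Delta x+(\rho\|g\|_1+g^Ty^+)+\nu\mu\delta, \tag{14}$$

*and the last two terms are nonnegative.*

*Proof* By (11), $\nabla f^T\Delta x-\mu\,\mathrm{tr}\,U=-\Delta x^T(G+H)\Delta x+(y^+)^TA_0\Delta x$. By (12), $(y^+)^TA_0\Delta x+\rho\|g+A_0\Delta x\|_1=-g^Ty^+$. By Lemma 2(iii), the coefficient of $\nu$ in $-D$ is $\mu\sum_i(2-v_i-1/v_i)=-\mu\delta$. These give (14). The middle term is nonnegative because $\|y^+\|_\infty\le\rho$. □

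### 4.3 The line search algorithm

**Algorithm SDPLS**

Step 0. (Initialize) Take an interior point $w_0$ with $\|y_0\|_\infty\le\rho$, a tolerance $\varepsilon'>0$, and $\beta,\gamma,\varepsilon_0\in(0,1)$. Start with $k=0$.

Step 1. (Test) Return $w_k$ if $\|r(w_k,\mu)\|\le\varepsilon'$.

Step 2. (Direction) Choose $G_k$ and a commutative scaling $T_k$. If (7)–(9) have a solution with $\|y_k^+\|_\infty\le\rho$, let $\Delta w_k$ be such a solution. Otherwise let $\Delta w_k$ be any admissible direction.

Step 3. (Step size) Let $\bar\alpha_k$ be the largest $\alpha\le1$ such that $\alpha W_k\succeq-\gamma I$ and, if $X$ is affine, $\alpha U_k\succeq-\gamma I$. Let $\alpha_k$ be the first $\alpha$ in the sequence $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ with $X(x_k+\alpha\Delta x_k)\succ0$ and

$$F(x_k+\alpha\Delta x_k,Z_k+\alpha\Delta Z_k)\le F(x_k,Z_k)-\varepsilon_0\alpha D_k. \tag{15}$$

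Step 4. (Update) Put $w_{k+1}=w_k+\alpha_k\Delta w_k$, increase $k$ by one, and return to Step 1. □

**Remark 1** The only addition to [18] is the second alternative in Step 2, which never occurs under the hypotheses of that paper. Two updates of $y$ appear in [18]: the common step used above, and the *full $y$-step* $y_{k+1}=y_k^+$, for which Theorem 6 there is stated. We treat both. The restriction on $y_0$ is not needed for the full $y$-step.

## 5 Global convergence and iteration bounds

In (B1), $\mathbf R^m$ carries the $\ell_1$ norm, $\mathbf S^p$ the spectral norm, and derivatives the induced norms. We write $X_k=X(x_k)$.

**Assumptions** There are numbers $K,\kappa,M\ge1$, $c>0$ and $f_{\rm low}$ with the following properties.

(B1) The maps $g$, $X$, $\nabla f$, $A_0$ and $\mathcal A$ are $K$-Lipschitz on a convex set that contains the unit ball about each $x_k$.

(B2) For all $k$, $f(x_k)\ge f_{\rm low}$, $\|\nabla f(x_k)\|\le K$ and $\|X_k\|\le K$.

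(B3) Inequality (4) holds at each $x_k$.

(B4) For all $k$, $\|G_k\|\le M(1+\mathrm{tr}\,Z_k)$ and $G_k+H_k\succeq cI$.

(B5) Either (a) each $\Delta w_k$ satisfies (8), or (b) inequality (5) holds at each $x_k$ and $\rho>\kappa_0(2K+7p\mu)$. □

**Remark 2** Assumption (B4) permits $G_k=I$. It also permits the Hessian of the Lagrangian, shifted just enough to make $G_k+H_k\succeq cI$. The matrices $G_k$ may be indefinite, and no bound on them is assumed in advance. Condition (B5)(a) holds under the hypotheses of [18], and is void if $m=0$. The algorithm does not use $K$ or $\kappa$ to compute its steps.

Up to an additive constant, $F$ equals

$$\Phi_\mu(x,Z)=(f-f_{\rm low})+\rho\|g\|_1-\mu\log\det(X/K)+\nu\mu\sum_i(v_i-1-\log v_i).$$

By (B2), each of these four terms is nonnegative at the iterates. Fix a number

$$\Lambda\ge\max\{1,\ p\mu,\ \mathrm{tr}\,Z_0,\ \Phi_\mu(x_0,Z_0)\}.$$

For a given starting point, one value of $\Lambda$ serves for all $\mu\in(0,1]$. From now on, a *constant* is a positive number that depends only on $K,\kappa,M,c,\rho,\Lambda$ and $\nu,\beta,\gamma,\varepsilon_0$. The letter $C$ denotes a constant that may change from line to line.

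By (14) and (B4), $D_k\ge c\|\Delta x_k\|^2$. Summing (15) over the completed iterations gives

$$\sum_k\alpha_kD_k\le\frac{\Lambda}{\varepsilon_0},\qquad \sum_k\alpha_k\|\Delta x_k\|^2\le S:=\frac{\Lambda}{c\varepsilon_0}. \tag{16}$$

A level set of $F$ can contain dual matrices of size $\exp(\Omega(1/\mu))$. The key lemma shows that the iterates stay away from them. The Newton equation damps $\mathcal A^*Z$ at the rate $\alpha_k$, while the motion of $x$ perturbs it at a rate proportional to $\alpha_k\|\Delta x_k\|$. The excess of the second rate over the first is summable by (16).

**Lemma 4** *Under (B1)–(B4), there is a constant $\zeta$ such that $1+\mathrm{tr}\,Z_k\le\zeta$ for all $k$. If in addition*

$$G_k+H_k\succeq c(1+\mathrm{tr}\,Z_k)I\quad\text{for all }k, \tag{17}$$

*then $\zeta$ is bounded by a polynomial in $K,\kappa,M,\rho,\Lambda$ and $S$.*

*Proof* Put

$$\xi_k=1+\mathrm{tr}\,Z_k,\qquad q_k=1+\chi(x_k,0,Z_k),\qquad b=1+K+K\rho+\Lambda,\qquad Q_k=\max\{q_k,2b\}.$$

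By (B3), $\xi_k\le\kappa q_k$. By (B1) and (B2), $q_k\le2K\xi_k$, so $Q_k\le2b\xi_k$.

Fix $k$, and write $\alpha=\alpha_k$ and $\ell=\alpha\|\Delta x_k\|$. With all derivatives evaluated at $x_k$, Eq. (7) and Lemma 2(iii) give

$$\begin{aligned}\mathcal A^*Z_{k+1}&=(1-\alpha)\mathcal A^*Z_k+\alpha(\nabla f-A_0^Ty_k^++G_k\Delta x_k),\\ \langle X_k,Z_{k+1}\rangle&=(1-\alpha)\langle X_k,Z_k\rangle+\alpha p\mu-\alpha\langle\Delta X_k,Z_k\rangle .\end{aligned}$$

Hence $q'=1+\chi(x_k,0,Z_{k+1})$ satisfies

$$q'\le(1-\alpha)q_k+\alpha b+(M+K)\xi_k\ell\le\big(1-\tfrac\alpha2+(M+K)\kappa\ell\big)Q_k .$$

Applying (4) at $x_k$ to the matrix $Z_{k+1}\succ0$ gives $\mathrm{tr}\,Z_{k+1}\le\kappa q'$. By (B1), $q_{k+1}\le q'+2K\ell\,\mathrm{tr}\,Z_{k+1}$. Therefore

$$q_{k+1}\le(1+2K\kappa\ell)\big(1-\tfrac\alpha2+(M+K)\kappa\ell\big)Q_k. \tag{18}$$

Let $K_1=(M+3K)\kappa$. The factor multiplying $Q_k$ in (18) is at most $\exp\{\alpha(K_1\|\Delta x_k\|-\frac12)\}$. Since $s-\frac12\le s^2/2$ for all real $s$, we obtain

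$$Q_{k+1}\le Q_k\exp\big(K_1^2\alpha_k\|\Delta x_k\|^2/2\big). \tag{19}$$

As $Q_0\le4b\Lambda$, the first claim follows from (16) with $\zeta=4\kappa b\Lambda\exp(K_1^2S/2)$.

Now assume (17). Then the numbers $s_k=\alpha_k\xi_k\|\Delta x_k\|^2$ satisfy $\sum_ks_k\le S$, and the exponent in (19) is at most $K_1^2bs_k/Q_k$. Put $B=K_1^2bS$.

If $Q_k\ge B$, this exponent is at most one, so $Q_{k+1}\le Q_k+2K_1^2bs_k$. If $Q_k<B$, then (18) and $\ell^2\le S$ give $Q_{k+1}\le(1+K_1\sqrt S)^2B$. Summing from the last index of the second kind, or from $0$ if there is none, we find

$$Q_k\le\max\{4b\Lambda,\ (1+K_1\sqrt S)^2B\}+2B .$$

Since $\xi_k\le\kappa Q_k$, the second claim follows. □

We next bound the step size from below in terms of the predicted decrease. Bounds of this kind were used for a primal method on convex problems in [9].

**Lemma 5** *Assume (B1)–(B4) and put $t_k=1+D_k/\mu$. There are constants $C_1\ge1$ and $\theta$ such that*

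$$\|U_k\|_F^2+\|W_k\|_F^2+(1+K\,\mathrm{tr}\,X_k^{-1})\|\Delta x_k\|^2\le\Theta_k:=C_1t_kD_k/\mu, \tag{20}$$

*and Step 3 terminates with $\alpha_k\ge\theta/t_k$.*

*Proof* We drop the index $k$. By (14), (B4) and Lemma 4,

$$\|\Delta x\|^2\le\frac Dc,\qquad \delta\le\frac{D}{\nu\mu},\qquad h\le\Big(1+\frac{M\zeta}c\Big)\frac D\mu,\qquad\omega\le\Big(2+\frac1\nu\Big)t .$$

Lemma 2(i) gives $\mathrm{tr}\,X^{-1}\le\omega\zeta/\mu$. These bounds, Lemma 2(ii) and $\mu\le\Lambda$ prove (20).

Let $0<\alpha\le\gamma/(4\sqrt{C_1}\,t)$. Since $\Theta\le C_1t^2$, we have $\alpha\sqrt\Theta\le\gamma/4$. Thus $\alpha\le\bar\alpha$, $\alpha\|\Delta x\|\le1$ and $0\prec Z+\alpha\Delta Z\preceq2Z$. By (B1),

$$X(x+\alpha\Delta x)=X+\alpha\Delta X+R,\qquad\|R\|\le K\alpha^2\|\Delta x\|^2/2 .$$

The matrix $E=X^{-1/2}RX^{-1/2}$ satisfies $\|E\|_*\le\|R\|\,\mathrm{tr}\,X^{-1}\le\alpha^2\Theta/2$. Hence $\|\alpha U+E\|_F\le\frac98\alpha\sqrt\Theta<\frac12$, and so $X(x+\alpha\Delta x)\succ0$.

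Applying $-\log(1+s)\le-s+s^2$ for $|s|\le\frac12$ to the eigenvalues gives

$$-\log\det(I+\alpha U+E)\le-\alpha\,\mathrm{tr}\,U+2\alpha^2\Theta,\qquad-\log\det(I+\alpha W)\le-\alpha\,\mathrm{tr}\,W+\alpha^2\Theta .$$

By Lemma 2(iii), the change in $\langle X,Z\rangle$ exceeds its linear part by

$$\alpha^2\langle\Delta X,\Delta Z\rangle+\langle R,Z+\alpha\Delta Z\rangle\le\alpha^2\big(\mu\delta/4+K\zeta\|\Delta x\|^2\big).$$

By (B1) and convexity of the norm, the change in $f+\rho\|g\|_1$ is at most

$$\alpha\nabla f^T\Delta x+\alpha\rho(\|g+A_0\Delta x\|_1-\|g\|_1)+\tfrac12K(1+\rho)\alpha^2\|\Delta x\|^2 .$$

Adding these estimates, we see that the change in $F$ is at most

$$-\alpha D+\alpha^2\Big\{(2+3\nu)\mu\Theta+\frac{\nu\mu\delta}4+K\Big(\frac{1+\rho}2+\nu\zeta\Big)\|\Delta x\|^2\Big\}\le-\alpha D+C_2\alpha^2tD$$

for a constant $C_2$. So (15) holds if also $\alpha\le(1-\varepsilon_0)/(C_2t)$. The claim follows with $\theta=\beta\min\{\gamma/(4\sqrt{C_1}),\,(1-\varepsilon_0)/C_2\}$. □

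**Lemma 6** *Under (B1)–(B5), there is a constant $\eta\le1$ such that $D_k\le\eta\mu$ implies*

$$\|g(x_k)\|^2+\|X_kZ_k-\mu I\|_F^2\le CD_k .$$

*Proof* Take $\eta=\min\{\nu,\ 1/(2C_1),\ cK^2/(\Lambda M^2\zeta^2)\}$ and suppose $D\le\eta\mu$. Then $t\le2$, $\omega\le3$, $\|W\|\le1$ and $\|G\Delta x\|\le K$. Lemma 2(i) gives $\|XZ-\mu I\|_F^2\le9K\zeta D/\nu$.

We claim that (8) holds. Only case (b) of (B5) needs an argument. The matrix $Z^+=Z+\Delta Z$ satisfies $0\preceq Z^+\preceq2Z$, so $\langle X,Z^+\rangle\le6p\mu$. By (7), $\|A_0^Ty^++\mathcal A^*Z^+\|\le2K$. By (14), the last term of $\chi(x,y^+,Z^+)$ is at most $D\le\mu$. Thus (5) yields

$$\|y^+\|_\infty\le\kappa_0(2K+7p\mu)<\rho,$$

and (8) follows from (12). Consequently $\|g\|^2\le K^2\|\Delta x\|^2\le K^2D/c$. □

We can now prove the main theorem.

**Theorem 1** *Under (B1)–(B5), there is a constant $C$ for which the following hold, whatever commutative scalings are used.*

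(i) *Algorithm SDPLS stops after at most $C(1/\mu+1/\varepsilon'^2)$ iterations. Its line searches examine at most $C(1/\mu^2+1/\varepsilon'^2)$ trial points in total.*

(ii) *With the full $y$-step, it stops after at most $C(1+1/\varepsilon'^2)/\mu$ iterations.*

(iii) *If Step 1 is omitted, then for either update $\|r(w_k,\mu)\|\to0$, and every accumulation point is a BKKT point.*

*If (17) holds and $\nu,\beta,\gamma,\varepsilon_0$ are fixed, then $C$ is bounded by a polynomial in $K,\kappa,M,1/c,\rho$ and $\Lambda$.*

*Proof* Let $\mathcal N$ be the set of performed iterations with $D_k\le\eta\mu$, and let $\mathcal F$ be the set of the remaining ones. By Lemma 5, $\alpha_kD_k\ge\theta\eta\mu/2$ on $\mathcal F$, and $\alpha_k\ge\theta/2$ on $\mathcal N$. Hence (16) gives

$$|\mathcal F|\le C/\mu,\qquad\sum_{k\in\mathcal N}D_k\le C. \tag{21}$$

(i) Put $a_k=\|\nabla_xL(w_k)\|$. By induction $\|y_k\|_\infty\le\rho$. So $a_0\le K(\rho+\zeta)$, and $\nabla_xL(\cdot,y_{k+1},Z_{k+1})$ is $K(\rho+\zeta)$-Lipschitz on the set in (B1). By (7),

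$$\nabla_xL(x_k,y_{k+1},Z_{k+1})=(1-\alpha_k)\nabla_xL(w_k)-\alpha_kG_k\Delta x_k .$$

With $C_3=M\zeta+K(\rho+\zeta)$, it follows that $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kC_3\|\Delta x_k\|$. Convexity of the square gives

$$\alpha_ka_k^2\le a_k^2-a_{k+1}^2+C_3^2\alpha_k\|\Delta x_k\|^2 .$$

Summing and using (16), we obtain $\sum_k\alpha_ka_k^2\le C$. Together with Lemma 6 and (21), this proves

$$\sum_{k\in\mathcal N}\|r(w_k,\mu)\|^2\le C. \tag{22}$$

Each performed iteration has $\|r(w_k,\mu)\|>\varepsilon'$. Thus $|\mathcal N|\le C/\varepsilon'^2$, and the iteration bound follows.

By Lemma 5, iteration $k$ examines at most $1+\log(t_k/\theta)/\log(1/\beta)$ trial points. On $\mathcal N$ this is bounded by a constant. For general $k$, the inequality $\Phi_\mu\le\Lambda$ gives $v_i-1-\log v_i\le\Lambda/(\nu\mu)$, whence

$$v_i+1/v_i\le3\exp\big(1+\Lambda/(\nu\mu)\big).$$

Since $1\le p\le\Lambda/\mu$, we get $\log\omega_k\le C/\mu$. The right side of (11) has norm at most $K(1+\rho+\omega_k\zeta)$, and $\rho\|g(x_k)\|_1\le\Lambda$. So (14) yields

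$$D_k\le K^2(1+\rho+\omega_k\zeta)^2/c+2\Lambda+\nu\mu\omega_k .$$

Therefore $\log t_k\le C/\mu$, and the iterations in $\mathcal F$ examine at most $C/\mu^2$ trial points together.

(ii) Lemmas 4–6 and (21) do not depend on the update of $y$. With the full $y$-step,

$$\nabla_xL(x_k,y_{k+1},Z_{k+1})=-G_k\Delta x_k+(1-\alpha_k)\mathcal A^*(x_k)\Delta Z_k,$$

and $\|\mathcal A^*(x_k)\Delta Z_k\|\le K\|\Delta Z_k\|_*\le K\zeta\|W_k\|$. By (20) and the Lipschitz bound above, $a_{k+1}^2\le CD_k/\mu$ for $k\in\mathcal N$. Lemma 6 and (21) now give

$$\sum_{k:\ k-1,\,k\in\mathcal N}\|r(w_k,\mu)\|^2\le C/\mu. \tag{23}$$

This sum omits at most $1+2|\mathcal F|$ iterations, which proves (ii).

(iii) The estimates (21)–(23) do not use the stopping test. Only finitely many indices are omitted from (22) or (23), so $\|r(w_k,\mu)\|\to0$. At an accumulation point, $X\succeq0$, $Z\succeq0$ and $XZ=\mu I$, so the point is interior.

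Finally, for fixed $\nu,\beta,\gamma,\varepsilon_0$, the numbers $C_1,C_2,C_3,1/\theta,1/\eta$, and hence $C$, are polynomially bounded in $\zeta,K,M,1/c,\rho,\Lambda$. The last assertion therefore follows from Lemma 4. □

The next corollary contains [18, Theorem 6]. It drops the boundedness of $T_k$ and $T_k^{-1}$ and adds a rate.

**Corollary 1** *Fix $\mu$, and let $f,g,X$ have locally Lipschitz derivatives. Suppose that $\{x_k\}$ lies in a compact set on which $A_1,\dots,A_n$ are linearly independent. Suppose also that the $G_k$ are bounded and positive semidefinite, and that each $\Delta w_k$ solves (7)–(9) with $\|y_k^+\|_\infty\le\rho$. Then $\{w_k\}$ is bounded, and Theorem 1(i)–(iii) hold with a number $C$ that may depend on $\mu$.*

*Proof* Compactness gives (B1) and (B2), and (B5)(a) is assumed. By (14) and (15), $\Phi_\mu$ does not increase. Its third term then bounds $\lambda_{\min}(X_k)$ away from zero, which gives (B3). Its fourth term bounds $\omega_k$. By Lemma 2(ii),

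$$d^TH_kd\ge\frac{\mu\|\mathcal A(x_k)d\|_F^2}{\omega_kK^2}\quad\text{for all } d,$$

so linear independence on the compact set gives (B4). Now apply Lemma 4 and Theorem 1. □

We turn to the total work of Algorithm SDPIP, using the common step size.

**Theorem 2** *Let $\|y^0\|_\infty\le\rho$. Suppose that all calls of SDPLS use the same $\rho,\nu,\beta,\gamma,\varepsilon_0$ and satisfy (B1)–(B5) with the same $K,\kappa,M,c,f_{\rm low}$. Let*

$$\Lambda_0\ge\max\{1,\ p\mu_0,\ M_c/\sqrt p,\ \mathrm{tr}\,Z^0,\ \Phi_{\mu_0}(x^0,Z^0)\}.$$

*Then SDPIP returns an $\varepsilon$-KKT point. The total numbers of inner iterations and of trial points are at most*

$$C'\Big(\frac1{\mu_*}+\frac1{(M_c\mu_*)^2}\Big)\qquad\text{and}\qquad C'\Big(\frac1{\mu_*^2}+\frac1{(M_c\mu_*)^2}\Big),$$

*where $C'$ depends only on $K,\kappa,M,c,\rho,\Lambda_0,\sigma,\nu,\beta,\gamma,\varepsilon_0$. In particular, both are $O(\varepsilon^{-2})$ as $\varepsilon\to0$. For $\mu_0=1/p$ and $M_c=\sqrt p$, there are at most $5C'(p+\varepsilon^{-2})$ inner iterations.*

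*Proof* We show that one value of $\Lambda$ serves for all calls. Let $(x,y,Z)=w^{j+1}$. Then $\|y\|_\infty\le\rho$, and the stopping test gives

$$\|\mathcal A^*Z\|\le K+K\rho+M_c\mu_j,\qquad\langle X,Z\rangle\le(p+\sqrt p\,M_c)\mu_j\le(1+\Lambda_0)p\mu_j .$$

By (B3), $\mathrm{tr}\,Z\le\kappa(K+K\rho+3\Lambda_0^2)$.

For $\mu\in[\mu_{j+1},\mu_j]$, (B2) and the arithmetic–geometric mean inequality yield

$$\frac{\partial\Phi_\mu(x,Z)}{\partial\mu}=-\log\det\frac XK-\nu\log\det\frac{XZ}\mu\ \ge\ -\nu p\log\frac{\langle X,Z\rangle}{p\mu}\ \ge\ -\nu p\log\frac{1+\Lambda_0}\sigma .$$

Within a call, $\Phi_{\mu_j}$ does not increase. Since $\sum_jp(\mu_j-\mu_{j+1})\le\Lambda_0$, it follows that

$$\Phi_{\mu_j}(x^j,Z^j)\le\Lambda_0+\nu\Lambda_0\log\frac{1+\Lambda_0}\sigma\quad\text{for all } j .$$

Thus Theorem 1(i) applies to every call with the same constant. Summing the geometric series and using (6) gives the two bounds.

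For $\mu_0=1/p$ and $M_c=\sqrt p$, we have $1/\mu_*=\max\{p,2\sqrt p/\varepsilon\}\le p+\varepsilon^{-2}$ and $(M_c\mu_*)^{-2}=\max\{p,4\varepsilon^{-2}\}$. This proves the last claim. □

The hypotheses on the iterates can be replaced by hypotheses on the problem.

**Corollary 2** *Let $f,g,X$ have locally Lipschitz derivatives. Suppose that $\{x:X(x)\succeq0\}$ is compact and that all its points are regular. Then there is $\rho_*$, depending only on the problem and on $\mu_0$, with the following property. For any $\rho>\rho_*$, any interior $w^0$ with $\|y^0\|_\infty\le\rho$, and any choice of the $G_k$ satisfying (B4) with fixed $M$ and $c$, SDPIP finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations and function evaluations.*

*Proof* All iterates lie in the compact set, so (B1) and (B2) hold with $K$ and $f_{\rm low}$ determined by the problem. Lemma 1 gives (B3) and (5). Take $\rho_*=\kappa_0(2K+7p\mu_0)$ and apply Theorem 2. □

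For $m=0$, the regularity required here is just the MFCQ on the feasible set, and each iteration solves one Newton system.

**Remark 3** The exponent of $\varepsilon$ cannot be improved. Take $m=0$, $p=1$ and $X\equiv1$. Let $f$ have a 1-Lipschitz gradient and satisfy $f(x^0)-\inf f\le1$. With $G_k=I$, $M_c=1$ and $Z^0=\mu_0=\varepsilon/2\le1$, there is a single call of SDPLS, in which $Z_k$ is constant and $f(x_k)$ decreases. Hence $\|\nabla f(x_k)\|^2\le2$, and Theorem 2 applies with $K=\Lambda_0=2$ and $\kappa=M=c=1$ in every dimension. An $\varepsilon$-KKT point satisfies $\|\nabla f\|\le\varepsilon$. By Carmon et al. [3], every deterministic method needs $\Omega(\varepsilon^{-2})$ evaluations to find such a point for some $f$ in this class, when the dimension is unrestricted.

## 6 An exponential lower bound for the primal method

For fixed $x$, the merit function is minimized by $Z=\mu X(x)^{-1}$. It may therefore seem harmless to reset $Z_{k+1}$ to $\mu X_{k+1}^{-1}$ after Step 4. We call the result the *primal variant*. Its direction is that of the primal barrier method. We also allow $\nu=0$, in which case its merit function is the primal barrier function.

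Other weaknesses of primal methods are known. Full Newton steps can be infeasible after $\mu$ is reduced [17], and gradient descent with a fixed step size can be exponentially slow [11]. In the example below, the direction includes the barrier term $H$ and the step size is adaptive.

With $e=(1,0)^T$, consider

$$\text{minimize } e^Tx,\quad x\in\mathbf R^2,\qquad\text{subject to } X(x)=\tfrac12(1-\|x\|^2)\ge0. \tag{24}$$

**Theorem 3** *Let $\theta_0=\beta\min\{\gamma/4,\,(1-\varepsilon_0)/(4+2\nu)\}$, $0<\sqrt\mu\le\theta_0/200$ and $0<\varepsilon'\le1/2$. Apply both methods to (24) with $G_k=I$, $x_0=(0,\sqrt{1-2\mu})^T$ and $Z_0=1$, so that $X_0Z_0=\mu$.*

(i) *For $\nu>0$, Algorithm SDPLS stops within $C(1/\mu+1/\varepsilon'^2)$ iterations, where $C$ depends only on $\nu,\beta,\gamma,\varepsilon_0$.*

(ii) *For $\nu\ge0$, the primal variant performs at least $\exp(\theta_0/(64\mu))$ iterations.*

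*Proof* (i) On the unit disk, $\chi(x,0,Z)=Z(\|x\|+X(x))\ge Z/2$. So Theorem 1 applies with $K=\kappa=\Lambda=2$, $M=c=\rho=1$ and $f_{\rm low}=-1$.

(ii) Consider an iterate $x$ with $s=X(x)\le\mu$ and $|e^Tx|\le1/2$. Then $Z=\mu/s$ and $\|x\|^2\ge3/4$. Put $u=\Delta X/s=-x^T\Delta x/s$ and $q=\|\Delta x\|^2$. Equations (10) and (11) give

$$\Delta Z=-uZ,\qquad\Delta x=-e-\frac\mu s(1-u)x,\qquad u=\frac{\mu\|x\|^2+s\,e^Tx}{\mu\|x\|^2+s^2}\in(0,2).$$

The component of $e$ orthogonal to $x$ has squared length in $[2/3,1]$. Hence $\|\nabla_xL\|=\|e+Zx\|>1/2$, and the method does not stop at $x$. The component of $\Delta x$ along $x$ has length $su/\|x\|\le1$. Therefore $1/2\le q\le2$, and $D=q+\mu u^2\ge1/2$ by (14).

We first bound the step size. With $\psi=\alpha^2q/(2s)$, we have exactly

$$X(x+\alpha\Delta x)=s(1+\alpha u-\psi). \tag{25}$$

Let $\alpha\le\sqrt s/4$. Then both $\psi$ and $\alpha^2u^2$ are at most $\alpha^2/s\le1/16$, so the trial point is interior. The trial value of $XZ/\mu$ is $v=1-\alpha^2u^2-\psi(1-\alpha u)$, and $0\le1-v\le2\alpha^2/s$. The change in $F$ is

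$$\begin{aligned}&\alpha e^T\Delta x-\mu\log(1+\alpha u-\psi)+\nu\mu(v-1-\log v)\\&\qquad\le-\alpha D+\mu\psi+\mu(\alpha u-\psi)^2+\nu\mu(1-v)^2\le-\alpha D+(2+\nu)\mu\alpha^2/s .\end{aligned}$$

Thus (15) holds if also $\alpha\le(1-\varepsilon_0)s/((4+2\nu)\mu)$. Since $\bar\alpha\ge\gamma/2$, the accepted step is at least $\theta_0\min\{\sqrt s,s/\mu\}$. On the other hand, positivity of (25) forces $\psi<3$. So the accepted step satisfies

$$\frac{\theta_0s}{\sqrt s+\mu}\le\alpha\le4\sqrt s. \tag{26}$$

Let $s_+$ be the next value of $X$. By (25), (26) and $\sqrt s+\mu\le\theta_0/16$,

$$\frac{s-s_+}s=\alpha\Big(\frac{\alpha q}{2s}-u\Big)\ge\alpha\Big(\frac{\theta_0}{4(\sqrt s+\mu)}-2\Big)\ge\frac{\theta_0\alpha}{8(\sqrt s+\mu)} .$$

Hence $s_+<s$, and

$$\alpha\le\frac8{\theta_0}\Big(2(\sqrt s-\sqrt{s_+})+\mu\log\frac s{s_+}\Big). \tag{27}$$

Write $s_k=X(x_k)$. By induction, these estimates apply and $s_k$ decreases until the first index $N$ with $|e^Tx_N|>1/2$. The method cannot stop before $N$, and it never stops if there is no such index. If $N$ is finite, then $q\le2$ implies $\sum_{k<N}\alpha_k\ge1/(2\sqrt2)$.

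Split this sum at the level $\mu/N^2$.

- By (27), the steps with $s_{k+1}\ge\mu/N^2$ contribute at most $(16/\theta_0)(\sqrt\mu+\mu\log N)$.
- At most one step crosses the level. By (26), it contributes at most $4\sqrt\mu$.
- By (26), the steps with $s_k<\mu/N^2$ contribute at most $N\cdot4\sqrt\mu/N=4\sqrt\mu$.

Since $\theta_0\le1/4$, we have $(16/\theta_0+8)\sqrt\mu\le0.09$. Therefore

$$\frac{16}{\theta_0}\,\mu\log N\ge\frac1{2\sqrt2}-0.09>\frac14,$$

which proves (ii). □

## 7 Concluding remarks

Under (B1)–(B5), we have strengthened the global convergence theorem of [18] to an iteration bound whose constant is independent of the barrier parameter and of the commutative scaling. With the common step size, the resulting bound for an $\varepsilon$-KKT point has the optimal order $\varepsilon^{-2}$ for Lipschitz first derivatives. The proof rests on the fact that damped Newton steps keep the dual matrices bounded independently of $\mu$. Theorem 3 shows that decrease of the merit function alone does not give such a bound: resetting the dual matrix can only lower the merit function, yet it can make the method exponentially slower.

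Our analysis does not cover noncommutative scalings. We also leave open whether the constant is polynomial without (17), and whether the extra factor $1/\mu$ for the full $y$-step is necessary.
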